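# Influence Maximization in Ferromagnetic RBMs Needs exp(Ω(k^{1/3})) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler, Koehler and Moitra learn ferromagnetic Restricted Boltzmann Machines (RBMs) by greedily maximizing a submodular influence function, which they estimate on sets of size $k$ from $2^{O(k)}$ samples. We show that this cost cannot be made polynomial, by any algorithm. Finding $k$ observed nodes whose influence is within a constant factor of optimal requires $\exp(\Omega(k^{1/3}))$ samples. With polynomially many samples in $k$, one loses a factor $\widetilde\Omega(k^{1/4})$. These bounds are information-theoretic. They hold for RBMs with zero external field and bounded susceptibility, whose latent degrees grow with $k$.

For ferromagnets of bounded susceptibility, with any latent structure, we match the exponent $1/3$. We also show that for every ferromagnet, a number of samples polynomial in the total number of nodes suffices to lose only a factor $4k^{1/3}$ in expectation, up to a small additive error. This last algorithm is not computationally efficient.

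## 1 Introduction

### 1.1 Background

Ferromagnetic Ising models describe networks in which neighbors tend to agree. Suppose we see independent samples of the spins $X_0,X_1,\dots,X_n$, while the rest of the network is latent. The *influence* of a set $S\subseteq[n]$ on the target $X_0$ is
$$I(S)=\mathbb E[X_0\mid X_S=\mathbf 1].$$
Bresler, Koehler and Moitra [BKM] proved that $I$ is monotone and submodular. They used greedy maximization of $I$ to learn bounded-degree ferromagnetic RBMs. To evaluate $I(S)$, they keep the samples in which $X_S=\mathbf 1$, and this event can have probability $2^{-|S|}$.

Finding influential nodes is also a goal in itself [KKT]. Lynn and Lee [LL] and Chen and Mossel [CM] studied it for known Ising models, and Lynn and Lee proposed optimizing from data as a further direction.

Latent variables are what make that direction difficult. Call the total weight at a node its *width*. If every node is observed and has bounded width, then polynomially many samples determine the parameters [KM], and hence all influences. With latent nodes the parameters are not identifiable, but one might hope that submodularity makes them unnecessary.

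*Can we find the $k$ most influential observed nodes of a ferromagnet, even approximately, from polynomially many samples?*

Earlier lower bounds do not answer this. The parity instances of [BKM] are not ferromagnetic. The bounds of Santhanam and Wainwright [SW] concern graph recovery, and they become exponential only when observed nodes have large width. Balkanski, Rubinstein and Singer [BRS] rule out maximizing coverage functions from sampled function values, which is a different function class and a different kind of data.

### 1.2 Our Results

The answer is no. Define the *susceptibility* to be the largest eigenvalue of the covariance matrix of $X_1,\dots,X_n$.

**Theorem 1.1 (Informal).** *Let $k\le N\le\exp(ck^{1/3})$. There is a family of zero-field ferromagnetic RBMs with $\mathrm{poly}(k)$ nodes, bounded susceptibility and observed nodes of bounded width, in which some $k$ nodes have influence at least $3/4$. On a random member of the family, any algorithm that uses $N$ samples to choose $k$ nodes achieves expected influence*
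$$O\big((\log^3N/k)^{1/4}\big).$$

Theorem 4.4 is the precise statement. It also covers algorithms that exceed the budget, as the algorithm of [BKM] does. With $\mathrm{poly}(k)$ samples, even choosing $k^{1.49}$ nodes gives vanishing influence. If latent nodes may be adjacent and arbitrarily numerous, the bound holds with *every* node of bounded width (Corollary 4.5). We know of no earlier superpolynomial sample lower bound for this problem.

The construction rests on two collections of latent nodes, both with positive weights. Their potentials have exactly the same Taylor coefficients up to a high order. One transmits constant influence, while the other saturates just outside the range that samples explore.

The exponent $1/3$ is optimal at bounded susceptibility.

**Theorem 1.2 (Informal).** *For ferromagnetic Ising models with bounded susceptibility and arbitrary latent nodes, $\exp(O(k^{1/3}))\log n$ samples suffice to find $k$ nodes whose influence is within any fixed additive error of optimal.*

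See Theorem 5.2 and Corollary 5.3. For this class we also find the cost of estimating one value $I(S)$, with $|S|=k$, to within a factor $A$ and additive error $1/(4A)$. The logarithm of the sample complexity is $(k/A^2)^{1/3}$, up to constants and terms logarithmic in $A$.

Finally, polynomially many samples do give a nontrivial guarantee.

**Theorem 1.3 (Informal).** *For every ferromagnetic Ising model with at most $m$ latent nodes, $\mathrm{poly}(n,m,1/\varepsilon)$ samples and unbounded computation suffice to find $k$ nodes whose expected influence is within a factor $4k^{1/3}$ of optimal, up to additive error $\varepsilon$.*

See Theorem 6.3. The best ratio achievable with polynomially many samples therefore lies between $\widetilde\Omega(k^{1/4})$ and $O(k^{1/3})$.

### 1.3 Further Discussion

Several ideas come from elsewhere. Hiding one good block among decoys is the pattern of [BRS]. Moment matching is a standard route to statistical lower bounds [WY], and Brouwer's theorem has been used to construct exact quadratures [BV]. The difficulty here is that each latent node enters the potential with coefficient one, and nonlinearly in its weights. To reach the right exponent we must also match $L$ coefficients with only $O(L)$ nodes.

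The analytic tradeoff behind the exponent $1/3$ appears in noisy population recovery [DOS, PSW]. Extrapolation through a zero-free region is in the spirit of Barvinok's method [Bar].

Our lower bounds concern the influence function. They do not apply to structure learning algorithms that avoid it. We leave open the exact exponent between $1/4$ and $1/3$, and whether Theorem 1.2 holds without bounded susceptibility.

## 2 Preliminaries

A *ferromagnetic Ising model* is a distribution on $\pm1$ spins proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i)$, with $J,h\ge0$. The width of node $i$ is $\sum_jJ_{ij}+h_i$. The model is an RBM if every edge joins an observed node to a latent node. Conditioning on $X_S=\mathbf 1$ preserves ferromagneticity.

We use the following facts.

- **Griffiths' inequalities.** $\mathbb EX_i$ is nonnegative, and nondecreasing in every weight and field.
- **FKG.** If $J\ge0$, then $\mathrm{Cov}(X_i,X_j)\ge0$ for fields of any sign. So $\mathbb EX_i$ is nondecreasing in every field.
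- **GHS.** If $J,h\ge0$, every third joint cumulant of spins is nonpositive.
- **Submodularity [BKM].** If $J,h\ge0$, then $I$ is monotone and submodular.

Write $G(S)=I(S)-I(\emptyset)$ and $G^*=\max_{|S|\le k}G(S)$, where $k\le n$. At zero field $G=I$. Let $\rho(u)=\log\cosh u$. Summing out a latent node of an RBM with total input $u$ adds $\rho(u)$, plus a constant, to the potential. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Matching Potentials with Positive Weights

This section proves the main technical lemma.

**Lemma 3.1.** *There are absolute constants $c_0\in(0,1]$ and $\eta_0\in(0,1/36]$ such that the following holds. Let $L\ge1$ be an integer, $0<\eta\le\eta_0$ and $0\le\gamma\le c_0\eta/L$. Then there are $t_j,t'_j\in(0,1]$ and $J_j,J'_j>0$, for $j\in[L]$, with $\sum_jJ_j\le\eta$ and $\sum_jJ'_j\le\eta$, such that as $u\to0$,*
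$$\sum_{j=1}^L\rho(t'_ju+J'_j)=\sum_{j=1}^L\rho(t_ju+J_j)+\gamma u+\mathrm{const}+O(u^{L+1}).$$

We first restate the conclusion in terms of test polynomials. Let $c_r(J)=\rho^{(r)}(J)/r!$. For even $r\ge2$, the product formula for $\cosh$ gives
$$c_r(J)=-\frac1r\sum_{\pm}\sum_{\nu}(J\pm i\pi\nu/2)^{-r}.$$
Here and below, $\nu$ and $\kappa$ range over the positive odd integers. Put $b_r(J)=c_r(J)/c_r(0)$. The Möbius function satisfies $\sum_\kappa\text{möb}(\kappa)\kappa^{-r}=1/\sum_\nu\nu^{-r}$, so
$$b_r(J)=\frac12\sum_\pm\sum_{\kappa,\nu}\text{möb}(\kappa)\big(\kappa(\nu\pm2iJ/\pi)\big)^{-r}\qquad(r\text{ even}).$$
For odd $r$ put
$$b_r(J)=\frac{c_r(J)}{(r+1)c_{r+1}(0)}=\int_0^Jb_{r+1}(y)\,dy.$$
For $r=1$ the normalizing factor $2c_2(0)$ equals $1$.

For a polynomial $P(z)=\sum_{r\ge1}p_rz^r$, define $[P;t,J]=\sum_rp_rb_r(J)t^r$. If $Q$ is even with $Q(0)=0$, then
$$[Q;t,J]=\frac12\sum_\pm\sum_{\kappa,\nu}\text{möb}(\kappa)\,Q\Big(\frac{t}{\kappa(\nu\pm2iJ/\pi)}\Big).\tag{1}$$
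If $P$ is odd, then
$$[P;t,J]=\frac1{Lt}\int_0^J[LzP;t,y]\,dy.\tag{2}$$

Let $\mathcal P$ be the space of real polynomials of degree at most $L$ that vanish at $0$. Comparing coefficients of $u^r$, the conclusion of Lemma 3.1 is equivalent to
$$\sum_j[P;t'_j,J'_j]-\sum_j[P;t_j,J_j]=\gamma P'(0)\qquad\text{for all }P\in\mathcal P.\tag{3}$$

Next we choose a norm in which (3) is nearly linear, uniformly in $L$. Let $\theta_j=\pi j/(2L)$. Split $P=P_e+P_o$ into even and odd parts, and set
$$T_e(\theta)=\frac1L\frac{d}{d\theta}P_e(\sin\theta),\qquad T_o(\theta)=P_o(\sin\theta),$$
$$\|P\|^2=\sum_{j=1}^Lj^{-14}\big(T_e(\theta_j)^2+T_o(\theta_j)^2\big).$$
Let $E=\{\sin\theta:|\mathrm{Im}\,\theta|\le1/L\}$. This is the filled ellipse with foci $\pm1$ and semi-axes $\cosh(1/L)$ and $\sinh(1/L)$.

**Lemma 3.2.** *For $P\in\mathcal P$, both $Q=P_e$ and $Q=LzP_o$ satisfy*
$$|Q(z)|\le C(L|z|)^2(1+L|z|)^6\|P\|\qquad(z\in E).$$
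*In particular, $\|\cdot\|$ is a Euclidean norm on $\mathcal P$, and $|P'(0)|\le CL\|P\|$.*

*Proof.* Let $T$ be $T_e$ or $T_o$. It is a trigonometric polynomial of degree at most $L$ with $T(0)=0$. Its modulus is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$. Hence $|T(\theta_j)|\le|j|^7\|P\|$ for $-2L<j\le2L$.

Fix a smooth function $\psi$ that is supported on $[-2,2]$ and equals $1$ on $[-1,1]$. Put $K(\theta)=\frac1{4L}\sum_r\psi(r/L)e^{ir\theta}$. Checking on $e^{ir\theta}$ for $|r|\le L$ shows that
$$T(\theta)=\sum_{-2L<j\le2L}T(\theta_j)K(\theta-\theta_j).$$

Let $\theta=x+iy$ with $|y|\le1/L$, and let $d_j$ be the distance from $x-\theta_j$ to $2\pi\mathbb Z$. The first nine derivatives of $s\mapsto\psi(s)e^{-sLy}$ are bounded by an absolute constant. Summing by parts nine times gives $|K(\theta-\theta_j)|\le C(1+Ld_j)^{-9}$. Since $|j|\le(1+L|x|)(1+Ld_j)$,
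$$|T(\theta)|\le C(1+L|\theta|)^7\|P\|.$$

Each $z\in E$ equals $\sin\theta$ for such a $\theta$ with $|x|\le\pi/2$, and then $|\theta|\le\frac\pi2|z|$. Using $P_e(\sin\theta)=L\int_0^\theta T_e$, we obtain $|Q(z)|\le C(1+L|z|)^8\|P\|$ on $E$ for both choices of $Q$. This proves the claim when $|z|\ge1/L$. On the disk $|z|\le1/L$, which lies in $E$, apply the Schwarz lemma to the double zero of $Q$ at $0$. ∎

**Lemma 3.3.** *Let $j\in[L]$ and $s=\max(|x|,|J|)\le1/(48j^2)$. For $P\in\mathcal P$,*
$$[P;\sin(\theta_j+x/L),J]=P_e(\sin\theta_j)+xT_e(\theta_j)+JT_o(\theta_j)+R_j(x,J;P),$$
*where $|R_j(x,J;P)|\le Cj^{12}s^2\|P\|$.*

*Proof.* We first check that $E$ contains the disk of radius $1/(4jL)$ about $\sin\theta_j$. If $j\le L/2$, then $\sin\theta_j<3/4$, and we use the convex hull of the point $1$ and the disk $|z|\le1/L$. If $j>L/2$, we use that $E$ contains every point within $\cosh(1/L)-1\ge1/(2L^2)$ of $[-1,1]$.

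Let $x,J$ be complex numbers of modulus at most $r_j=1/(24j^2)$, and let $t=\sin(\theta_j+x/L)$. Then $|t-\sin\theta_j|\le2r_j/L$, so $j/2\le L|t|\le2j$. Moreover,
$$\Big|\frac{t}{1\pm2iJ/(\pi\nu)}-\sin\theta_j\Big|\le\frac{2r_j}L+2r_j|t|\le\frac1{4jL}.$$
Since $E$ is convex and contains $0$, every argument of $Q$ in (1) lies in $E$. Its modulus is at most $Cj/(L\kappa\nu)$. By Lemma 3.2, (1) and (2),
$$|[P;t,J]|\le C\sum_{\kappa,\nu}\frac{j^8}{(\kappa\nu)^2}\|P\|\le Cj^8\|P\|.$$

The function $[P;t,J]$ is holomorphic in $(x,J)$ on this polydisk. Its constant and linear terms are as stated, because $b_r(J)=1+O(J^2)$ for even $r$ and $b_r(J)=J+O(J^3)$ for odd $r$. For $s\le r_j/2$, Cauchy's estimates bound the remaining terms by $Cj^8(s/r_j)^2\|P\|$. ∎

*Proof of Lemma 3.1.* Let $\epsilon=\eta/4$. Let $\mathcal B$ be the box of real vectors $v=(x_j,y_j)_{j\le L}$ with $|x_j|,|y_j|\le\epsilon j^{-7}$. We look for a solution of the form
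$$t_j=\sin\theta_j,\quad J_j=2\epsilon j^{-7},\qquad t'_j=\sin(\theta_j+x_j/L),\quad J'_j=J_j+y_j.$$
Every $v\in\mathcal B$ gives parameters in the required ranges. Lemma 3.3 applies because $3\epsilon\le1/48$, and (3) becomes
$$\sum_j\big(x_jT_e(\theta_j)+y_jT_o(\theta_j)\big)=\ell_v(P),\tag{4}$$
where
$$\ell_v(P)=\gamma P'(0)+\sum_j\big(R_j(0,J_j;P)-R_j(x_j,J'_j;P)\big).$$

The functional $\ell_v$ is linear in $P$ and continuous in $v$. By Lemmas 3.2 and 3.3, and since $\sum_jj^{12-14}<\infty$, its norm is at most $C_1(L\gamma+\epsilon^2)$ for an absolute $C_1\ge1$. Take $c_0=1/(8C_1)$ and $\eta_0=\min(1/36,2/C_1)$. The norm is then at most $\epsilon$.

Let $P^v\in\mathcal P$ represent $\ell_v$ in the inner product of $\|\cdot\|$, and let $T_e^v,T_o^v$ be its trigonometric polynomials. Define
$$F(v)_j=j^{-14}\big(T^v_e(\theta_j),\,T^v_o(\theta_j)\big).$$
Since $\|P^v\|\le\epsilon$, the continuous map $F$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (4). ∎

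## 4 Lower Bounds for Ferromagnetic RBMs

### 4.1 Two Indistinguishable Groups

Fix integers $k,L\ge1$ and set
$$w=\frac1{1000\sqrt{kL}},\qquad\gamma=\frac1{kw},\qquad\eta=\frac{L\gamma}{c_0}=\frac{1000}{c_0}\sqrt{\frac{L^3}k}.$$
Assume $\eta\le\eta_0$, and take the parameters from Lemma 3.1. A *group* has $k$ observed nodes, whose sum we call $s$, and latent nodes of its own. All fields are zero. There are two kinds of group.

- A **decoy** has $L$ latent nodes. The $j$th is joined to each of the $k$ nodes with weight $t'_jw$, and to $X_0$ with weight $J'_j$.
- A **live group** has $L$ such latent nodes, with $t_j,J_j$ in place of $t'_j,J'_j$. In addition, each of its observed nodes $X_b$ has a private latent neighbor, joined to $X_b$ with weight $1$ and to $X_0$ with weight $a$. We choose $a\le2/k$ so that $\tanh(a)\tanh(1)=\tanh(1/k)$. Summing out this neighbor adds $x_0x_b/k$ to the potential.

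Attach $M$ groups to the same target $X_0$. The result is a ferromagnetic RBM. Each group contributes $U(x_0s)$ to the observed potential, where $U$ is one of
$$U_{\rm live}(s)=\sum_j\rho(t_jws+J_j)+\frac sk,\qquad U_{\rm decoy}(s)=\sum_j\rho(t'_jws+J'_j).$$
The spin $X_0$ is uniform, and the groups are independent given $X_0$.

Put $g(s)=(U(s)-U(-s))/2$. The mean of $X_0$ given all other observed spins is $\tanh(\sum_{\rm groups}g(s))$. Since $\rho$ is even and $1$-Lipschitz,
$$|g_{\rm decoy}(s)|\le\eta,\qquad|g_{\rm live}(s)-s/k|\le\eta.\tag{5}$$

The $k$ nodes of a live group have influence at least $\tanh1>3/4$. To see this, delete all edges except those at its private neighbors, and apply Griffiths' inequalities.

**Lemma 4.1.** *Condition on $X_0$, and on $B\ge0$ given nodes of a group being $+1$. Then*
$$\mathbb E\,e^{(s-B)^2/8k}\le2e^{2+3B^2/8k}.$$
*Hence $\mathbb E(s-B)^2\le22k+3B^2$ and $\mathbb E|s|\le3B+5\sqrt k$.*

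*Proof.* The function $V=U-U(0)$ is convex, with $|V'(0)|\le(\eta+\gamma)w\le w$ and $V''\le Lw^2$. So
$$|V(s)|\le w|s|+Lw^2s^2/2\le1+s^2/8k.$$

Let $\pi$ be the law in which the $B$ nodes are $+1$ and the others are uniform. The conditional law is $\pi$ reweighted by $e^{V(x_0s)}$. By Jensen's inequality, the normalizer is at least $e^{V(x_0B)}\ge e^{-1-B^2/8k}$. Using $s^2\le2B^2+2(s-B)^2$,
$$\mathbb E\,e^{(s-B)^2/8k}\le e^{2+3B^2/8k}\,\mathbb E_\pi e^{3(s-B)^2/8k}.$$
A sum $Y$ of at most $k$ independent uniform signs satisfies $\mathbb Ee^{\lambda Y^2}\le(1-2\lambda k)^{-1/2}$ for $0\le\lambda<1/(2k)$. So the last expectation is at most $2$. The other claims follow from Jensen's inequality. ∎

**Lemma 4.2.** *Given $X_0$, the observed laws of a live group and a decoy are within $3e^{-3L}$ in total variation. If $M\eta\le1$, the RBM has susceptibility at most $23$.*

*Proof.* Let
$$D(u)=\sum_j\rho(t'_ju+J'_j)-\sum_j\rho(t_ju+J_j)-\gamma u.$$
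On the complex unit disk, $|\rho|\le-\log\cos1<1$. So $|D(u)-D(0)|\le5L$ for $|u|\le1/2$. By Lemma 3.1 and the Schwarz lemma,
$$|D(u)-D(0)|\le5L\cdot50^{-L-1}\le e^{-3L}\qquad(|u|\le1/100).$$

Now $U_{\rm decoy}(s)-U_{\rm live}(s)=D(ws)$. Conditioned on $|s|\le10\sqrt{kL}$, the two laws are therefore within $2e^{-3L}$. By Lemma 4.1 with $B=0$, each law puts mass at most $2e^{2-12.5L}$ outside this range. This proves the first claim.

Given $X_0$, the covariance matrix is block diagonal. Each block has nonnegative entries by FKG, and its row sums all equal $\mathrm{Var}(s\mid X_0)/k\le22$. It remains to bound the covariance of the conditional mean. This matrix has rank one and norm $\sum_{\rm groups}\mathbb E[s\mid X_0=1]^2/k$.

Given $X_0=1$, the odds of $s$ against $-s$ are $e^{2g(s)}$, so $\mathbb Es=\mathbb E[s\tanh g(s)]$. Since $0\le\rho''\le1$,
$$|g(s)|\le(\eta w+1/k)|s|\le\frac{2L}{c_0k}|s|.$$
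Thus $|\mathbb E[s\mid X_0=1]|\le44L/c_0$. The rank-one part therefore has norm at most $M\eta^2\le1$. ∎

This already gives a lower bound for estimation.

**Corollary 4.3.** *Let $A\ge1$. Suppose an estimator uses $N\ge1$ samples and, with probability at least $2/3$, outputs $\widehat I$ with*
$$\frac{I([k])}A-\frac1{4A}\le\widehat I\le I([k])+\frac1{4A},$$
*for every zero-field ferromagnetic RBM with $n=k$ and susceptibility at most $23$. Then $\log N\ge c(k/A^2)^{1/3}-C$.*

*Proof.* Take $L=\lfloor c(k/A^2)^{1/3}\rfloor$, with $c$ small enough that $\eta\le\eta_0/A$. We may assume $L\ge1$. A single live group has $I([k])>3/4$. A single decoy has $I([k])\le\eta<1/(4A)$, by (5). So the estimator distinguishes them, and Lemma 4.2 gives $3Ne^{-3L}\ge1/3$. ∎

### 4.2 Hiding the Live Group

**Theorem 4.4.** *Let $N\ge k\ge2$ and $q\ge1$, and suppose that $\Delta=(q^2\log^3N/k)^{1/4}\le c$. There is a finite family of zero-field ferromagnetic RBMs, on a common set of observed nodes, such that:*

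1. *Each has $n\le k^{3/2}$, at most $2k$ latent nodes, susceptibility at most $23$, and observed nodes of width at most $3$.*
2. *Each has a set of $k$ observed nodes with influence greater than $3/4$.*
3. *Any randomized algorithm that receives $N$ samples from a uniformly random member, and outputs $S\subseteq[n]$ with $|S|\le qk$, has $\mathbb E\,I(S)\le C\Delta$.*

*Proof.* Take $L=\lceil\log N\rceil$. Then $q\eta\le C\Delta^2\le\eta_0$ if $c$ is small enough. Let $M=\lceil\sqrt{q/\eta}\,\rceil$, so that $M\eta\le2\sqrt{q\eta}\le1$.

Use groups $H_1,\dots,H_M$. In the model $\mu_i$, the group $H_i$ is live and the others are decoys. The family is $\mu_1,\dots,\mu_M$. Let $\mu_0$ be the model in which every group is a decoy.

We have $ML\le L/\eta\le\sqrt k$, which gives the bounds on the numbers of nodes. The target has width at most $M\eta+2$, and the other observed nodes have width at most $Lw+1$. Together with Lemma 4.2, this proves the first claim. The live group gives the second.

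For any fixed $S$, (5) and Lemma 4.1 show that in $\mu_i$,
$$I(S)\le M\eta+\frac{3|S\cap H_i|}k+\frac5{\sqrt k}.$$
By Lemma 4.2, the laws of $N$ samples from $\mu_i$ and from $\mu_0$ are within $3Ne^{-3L}\le3/N^2$. So the expectation of $|S\cap H_i|/k\in[0,1]$ changes by at most $3/N^2$ if we run the algorithm on $\mu_0$ instead. Under $\mu_0$, these expectations sum over $i$ to at most $q$. Averaging over $i$ gives
$$\mathbb E\,I(S)\le M\eta+\frac{3q}M+\frac9{N^2}+\frac5{\sqrt k}\le6\sqrt{q\eta}\le C\Delta.\qquad∎$$

The latent nodes of high degree have large width. This can be avoided when latent nodes may be adjacent.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, claims 2 and 3 also hold for a family of zero-field ferromagnetic Ising models with $n\le k^{3/2}$ and susceptibility at most $24$, in which every node has width at most $4$. No bound on the number of latent nodes is claimed.*

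*Proof.* Replace each latent node of degree $k+1$ by a clique of $K$ latent spins with weights $2/K$. As $K\to\infty$, the average spin of an isolated clique converges in law to a uniform sign times $m_*$, where $m_*=\tanh(2m_*)>0.95$ [Ell]. Replace each edge of weight $v$ at the old node by $K$ edges of weight $v/(m_*K)$.

Up to normalization, the factor contributed by a clique with input $u$ converges to $\cosh u$. So the observed laws converge to the original ones, which have full support. Influences and susceptibilities converge too, and the average in claim 3 converges uniformly over algorithms. Clique spins have width $2+o(1)$, and observed widths grow by a factor of at most $1/m_*$. Take $K$ large and increase $C$. ∎

## 5 A Matching Upper Bound via the Lee–Yang Property

Fix $S$ with $|S|\le k$, and define
$$W_z=\prod_{b\in S}(1+zX_b),\qquad f(z)=\frac{\mathbb E[X_0W_z]}{\mathbb E\,W_z}.$$
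For $z\in[0,1)$, this is the mean of $X_0$ after adding the field $\operatorname{artanh}z$ on $S$. Also $f(1)=I(S)$. We will estimate $f$ near $0$ and extrapolate.

The Lee–Yang theorem says that, for $J\ge0$, the polynomial
$$\sum_xe^{\sum_{i<j}J_{ij}x_ix_j}\prod_{i:x_i=-1}\zeta_i$$
has no zeros with all $|\zeta_i|<1$. By Hurwitz's theorem, this remains true if some of the $\zeta_i$ are fixed in $(0,1]$.

A factor $1+zX_b$ multiplies $\zeta_b$ by $(1-z)/(1+z)$. Hence $\mathbb EW_z\ne0$ and $\mathbb E[(1+\omega X_0)W_z]\ne0$ whenever $z$ and $\omega$ have positive real parts. So $1+\omega f(z)\ne0$ for all such $z$ and $\omega$, which means
$$\mathrm{Re}\,f(z)\ge0\qquad(\mathrm{Re}\,z>0).\tag{6}$$

**Lemma 5.1.** *Let $0<\delta\le1/2$, and let $z_j=j\delta/r$ for $j\in[r]$. There are explicit real numbers $a_j$, with $|a_j|\le2\cdot9^r$, such that every rational function $\varphi$ bounded by $1$ on the right half-plane satisfies*
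$$\Big|\varphi(1)-\sum_ja_j\varphi(z_j)\Big|\le e^{-r\delta}.$$

*Proof.* Let $B(z)=\prod_j\frac{z-z_j}{z+z_j}$, which has modulus $1$ on the imaginary axis. Apply the residue theorem on the right half-plane to
$$\frac{2B(1)\varphi(z)}{(z^2-1)B(z)}.$$
This gives $|\varphi(1)-\sum_ja_j\varphi(z_j)|\le B(1)\le e^{-r\delta}$, where
$$a_j=\frac{2B(1)}{(1-z_j^2)B'(z_j)}.$$
Finally,
$$z_j|B'(z_j)|=\frac{j!\,j!\,(r-j)!}{(r+j)!}\ge3^{-(r+j)}\ge9^{-r}.\qquad∎$$

**Theorem 5.2.** *Consider a ferromagnetic Ising model with arbitrary latent nodes and susceptibility at most $\chi$. Let $|S|\le k$, $A\ge1$ and $\varepsilon,\xi\in(0,1/2)$, and put $\ell=\log(8/\varepsilon)$. From*
$$\exp\Big(C(\chi k/A^2)^{1/3}\ell^{2/3}+C\ell\Big)\log(1/\xi)$$
*samples one can compute $\widehat I$ such that $I(S)/A-\varepsilon\le\widehat I\le I(S)+\varepsilon$ with probability at least $1-\xi$.*

*Proof.* Monotonicity gives $f(1/A)\le f(1)$. Harnack's inequality in the half-plane, applied using (6), gives $f(1/A)\ge f(1)/A$. So it suffices to estimate $f(1/A)$.

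Let $\varphi=(1-f)/(1+f)$, which is bounded by $1$ on the right half-plane. For $z\in[0,1/2]$,
$$\varphi(z)=\frac{\mathbb E[(1-X_0)W_z]}{\mathbb E[(1+X_0)W_z]},$$
and the denominator is at least $\mathbb EW_z$.

Let $\Lambda(\lambda)=\log\mathbb E\exp(\lambda\sum_{b\in S}X_b)$. By GHS, $\Lambda''(\lambda)\le\Lambda''(0)\le\chi k$ for $\lambda\ge0$. Taking $\lambda=\operatorname{artanh}z\le2z$ gives
$$\frac{\mathbb EW_z^2}{(\mathbb EW_z)^2}=e^{\Lambda(2\lambda)-2\Lambda(\lambda)}\le e^{4\chi kz^2}.$$
The median-of-means estimator therefore gives $\varphi(z)$ to accuracy $\tau$, with failure probability $\xi/r$, from $Ce^{4\chi kz^2}\tau^{-2}\log(r/\xi)$ samples.

Apply Lemma 5.1 to $z\mapsto\varphi(z/A)$, with $r=\lceil\ell/\delta\rceil$ and $\tau=\varepsilon/(16r9^r)$. This estimates $\varphi(1/A)\in[0,1]$ to within $\varepsilon/4$. Clip the estimate to $[0,1]$ and apply the $2$-Lipschitz map $x\mapsto(1-x)/(1+x)$ to recover $f(1/A)$.

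The number of samples is $\exp(O(\chi k\delta^2/A^2+\ell/\delta))\log(1/\xi)$. Choose $\delta=\min\{1/2,(\ell A^2/\chi k)^{1/3}\}$. ∎

**Corollary 5.3.** *Fix $\chi$ and $\varepsilon$. For ferromagnetic Ising models with susceptibility at most $\chi$, $\exp(O(k^{1/3}))\log(n+1)$ samples suffice to find $|S|\le k$ with $G(S)\ge G^*-\varepsilon$, with probability at least $0.9$.*

*Proof.* Apply Theorem 5.2 to every set of size at most $k$, with $A=1$, accuracy $\varepsilon/2$ and $\xi=0.1(n+1)^{-k}$. Output the set with the largest estimate. ∎

One can avoid the exhaustive search by running the greedy algorithm with accuracy $\varepsilon/(2k)$ and fresh samples in each round. Its usual analysis gives $G(S)\ge(1-1/e)G^*-\varepsilon$, at the cost of a factor $O(\log^{2/3}k)$ in the exponent.

## 6 A Greedy Algorithm with Polynomially Many Samples

We now drop the bound on susceptibility. In place of conditioning on $X_S=\mathbf 1$, we bias the spins slightly, one at a time. The resulting greedy rule is a tilted version of Goel's conditional covariance rule [Goe].

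We need a known consequence of the Ellis–Monroe inequalities, and include its derivation.

**Lemma 6.1.** *In a ferromagnetic Ising model, for $i,j\notin U$ and every $x\in\{\pm1\}^U$,*
$$\mathrm{Cov}(X_i,X_j\mid X_U=x)\ge\mathrm{Cov}(X_i,X_j\mid X_U=\mathbf 1).$$

*Proof.* Conditioning on $\mathbf 1$ and on $x$ produces fields $h$ and $h'$ with $|h'|\le h$. Take four independent copies $\sigma^1,\dots,\sigma^4$ of the remaining spins at zero field, and set
$$2Z^1=\sigma^1+\sigma^2+\sigma^3+\sigma^4,\qquad2Z^2=\sigma^1+\sigma^2-\sigma^3-\sigma^4,$$
$$2Z^3=\sigma^1-\sigma^2+\sigma^3-\sigma^4,\qquad2Z^4=-\sigma^1+\sigma^2+\sigma^3-\sigma^4.$$
Ellis and Monroe [EM] showed that every monomial in the coordinates of $Z^1,\dots,Z^4$ has nonnegative expectation.

Give the first two copies the field $h$ and the last two the field $h'$. This reweights the law by $\exp((h+h')\cdot Z^1+(h-h')\cdot Z^2)$. Expanding the exponential shows that monomials still have nonnegative expectation. The difference of the two covariances equals $\mathbb E[Z^3_iZ^4_j+Z^4_iZ^3_j]$, so it is nonnegative. ∎

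Let $t=\lceil k^{4/3}\rceil$ and $\delta=t^{-1/2}$. Let $\mu$ be a law of full support on the observed spins, and let $U$ be a sequence of at most $t$ distinct nodes of $[n]$. Define a law $\mu^U$ as follows.

1. Draw the spins of $U$ in order. Each is $+1$ with probability $p+\delta p(1-p)$, where $p$ is its probability of being $+1$ under $\mu$ given the earlier spins.
2. Draw $X_0$ from $\mu$ given $X_U$.

Let $\Phi_\mu(U)$ be the mean of $X_0$ under $\mu^U$.

**Lemma 6.2.** *Let $\mu$ be the observed law of a ferromagnetic Ising model.*

1. *Appending a node $b$ to $U$ increases $\Phi_\mu$ by at least $\frac\delta2\big(I(U\cup\{b\})-I(U)\big)$.*
2. *$\Phi_\mu(U)\le\mathbb E\,I(R)$, where $R$ contains each node of $U$ independently with probability $\delta$.*
3. *If $\widehat\mu$ has full support and is within $\tau$ of $\mu$ in total variation, then $|\Phi_\mu(U)-\Phi_{\widehat\mu}(U)|\le8(t+1)\sqrt\tau$.*

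*Proof.* (1) The increase equals $\frac\delta2\,\mathbb E_{\mu^U}\mathrm{Cov}_\mu(X_0,X_b\mid X_U)$. By Lemma 6.1, each of these covariances is at least
$$\mathrm{Cov}(X_0,X_b\mid X_U=\mathbf 1)=\big(1+\mathbb E[X_b\mid X_U=\mathbf 1]\big)\big(I(U\cup\{b\})-I(U)\big).$$
The first factor is at least $1$ by Griffiths' inequalities.

(2) We can generate $\mu^U$ by drawing $R$ first, and then using probability $p+p(1-p)$ at nodes of $R$ and probability $p$ elsewhere. Given $R$, couple this process with sequential sampling from $\mu(\cdot\mid X_R=\mathbf 1)$. By FKG, the second process can be kept coordinatewise at least as large as the first, including at $X_0$.

(3) At any step, let $p$ and $\widehat p$ be the conditional probabilities under $\mu$ and $\widehat\mu$. Then $\mathbb E_\mu|p-\widehat p|\le2\tau$.

On each prefix of $U$, the density of $\mu^U$ with respect to $\mu$ is a product of factors $1+\delta(\mathbf 1[X_b=1]-p)$. Its second moment is at most $(1+\delta^2/4)^t\le2$. By Cauchy–Schwarz, $\mathbb E_{\mu^U}|p-\widehat p|\le2\sqrt\tau$.

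The map $p\mapsto p+\delta p(1-p)$ is $2$-Lipschitz. Coupling the steps one at a time shows that $\mu^U$ and $\widehat\mu^U$ are within $4(t+1)\sqrt\tau$ in total variation. ∎

**Theorem 6.3.** *There is an algorithm, not computationally efficient, with the following guarantee. Given $\mathrm{poly}(n,m,1/\varepsilon)$ samples from any ferromagnetic Ising model with at most $m$ latent nodes, it outputs $|S|\le k$ with*
$$\mathbb E\,G(S)\ge\frac{G^*}{4k^{1/3}}-\varepsilon.$$

*Proof.* We first learn the observed law in total variation, by the method that [DMR] uses for fully observed models. For a class of laws, the minimum distance estimate is a member of the class with expected error $O(\sqrt{v/N})$. Here $v$ is the VC dimension of the sets $\{x:\mu(x)>\mu'(x)\}$, as $\mu,\mu'$ range over the class [DL].

In our class, membership in such a set is decided by the sign of a polynomial of degree $d$ in $d=O((n+m)^2)$ parameters. These parameters are the numbers $e^{2J_{ij}}$ and $e^{2h_i}$ of the two models. Such a set system has $v=O(d\log d)$ [GJ]. We thus obtain $\widehat\mu$ whose error $\tau$ has expectation $O(\sqrt{d\log d/N})$.

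If $n<t$, let $U=[n]$. Otherwise build $U$ in $t$ steps, each time appending the node that maximizes $\Phi_{\widehat\mu}$. Output a uniformly random $k$-subset of $U$.

Let $\phi(j)$ be the mean of $G$ over the $j$-subsets of $U$. Since $G$ is monotone and submodular, $\phi$ is nondecreasing and concave, with $\phi(0)=0$. There are two cases.

Suppose $G(U)\ge G^*/2$, which always holds when $n<t$. Then
$$\phi(k)\ge\frac kt\,G(U)\ge\frac{G^*}{4k^{1/3}}.$$

Otherwise, submodularity gives a node with marginal influence at least $G^*/(2k)$ at every step. Parts 1 and 3 of Lemma 6.2 then give
$$\Phi_\mu(U)-I(\emptyset)\ge\frac{t\delta G^*}{4k}-16t(t+1)\sqrt\tau\ge\frac{G^*}{4k^{1/3}}-16t(t+1)\sqrt\tau.$$
By part 2, the left side is at most $\mathbb E\,\phi(|R|)$. Since $\mathbb E|R|=\sqrt t\le k$, Jensen's inequality bounds this by $\phi(k)$.

Finally, take expectations over the samples. A polynomially large $N$ makes the error term at most $\varepsilon$. ∎

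## References

[Bar] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[BKM] G. Bresler, F. Koehler, A. Moitra. Learning Restricted Boltzmann Machines via influence maximization. STOC 2019. arXiv:1805.10262.

[BRS] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC 2017.

[BV] A. Bondarenko, M. Viazovska. Spherical designs via Brouwer fixed point theorem. *SIAM J. Discrete Math.*, 2010.

[CM] Z. Chen, E. Mossel. Influence maximization in Ising models. arXiv:2309.05206.

[DL] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[DMR] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

[DOS] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.

[Ell] R. Ellis. *Entropy, Large Deviations, and Statistical Mechanics.* Springer, 1985.

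[EM] R. Ellis, J. Monroe. A simple proof of the GHS and further inequalities. *Comm. Math. Phys.*, 1975.

[GJ] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[Goe] S. Goel. Learning Restricted Boltzmann Machines with arbitrary external fields. arXiv:1906.06595.

[KKT] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[KM] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

[LL] C. Lynn, D. Lee. Maximizing activity in Ising networks via the TAP approximation. AAAI 2018. arXiv:1803.00110.

[PSW] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

[SW] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*, 2012.

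[WY] Y. Wu, P. Yang. Polynomial methods in statistical inference: theory and practice. *Found. Trends Commun. Inf. Theory*, 2020.
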